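# SHARP ERROR EXPONENTS FOR SUBSAMPLING BASED COMMUNITY DETECTION ON STABLE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Divide and conquer methods detect communities in random subnetworks and stitch the labels together. We study their accuracy without a random graph model. The network is fixed, and its communities are assumed to be stable for a pairwise criterion such as modularity: any other partition loses, per misplaced node, a fixed fraction of the largest degree. We show that the maximizer of the criterion on a random subnetwork then has an error rate exponentially small in the sampled degree, once that degree exceeds a constant free of the network size $n$. Consider balanced networks of maximum degree $a+b=o(n)$ in which small changes of the partition lose $a-b$ per node. Sampling nodes with probability $p$ gives error at most $\exp\{-(1-o(1))p(\sqrt a-\sqrt b)^2\}$, the optimal rate of the stochastic blockmodel. For two communities, $p\to0$ and $a\gg\log n$, no estimator based on the subnetwork has a better worst-case exponent. The upper bounds carry over to the algorithm `SimpleSONNET`.

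*Key words and phrases:* Community detection, divide and conquer, large deviations, minimax rate, modularity, subsampling.

## 1. Introduction

Many social, biological and technological networks are organized into communities. The statistical theory of finding them has been built around the stochastic blockmodel (SBM) (Holland et al., 1983) and its degree corrected version (Karrer and Newman, 2011). In these models the best error rate is known to be exponentially small in the degree, and the constant in the exponent is known as well (Zhang and Zhou, 2016; Gao et al., 2017, 2018). So is the threshold for recovering every label (Abbe et al., 2016). All of these results use the conditional independence of the edges.

When a network is too large to be analyzed whole, one can work on random subnetworks. Mukherjee et al. (2021) proposed the algorithms PACE and GALE for this purpose. Chakrabarty, Sengupta and Chen (2025) proposed `SONNET`, in which all subnetworks share an overlap that is used to match their labels. These methods are meant for arbitrary networks. Their general error bounds, however, take the accuracy on the subnetworks as an input, and that accuracy is then verified under blockmodels. A basic question remains. If a given network has well defined communities, how accurately do its random subnetworks reveal them?

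A literature in computer science studies node sampling on fixed graphs. It shows that optimal values, such as the maximum cut, are approximately preserved in dense graphs (Goldreich et al., 1998; Alon et al., 2003) and in sparser ones (Barak et al., 2011; Bhaskara et al., 2018). Optimal sample sizes were recently found by Bender and Krauthgamer (2026) and Bei and Wu (2026). McDiarmid and Skerman (2021) treat modularity under edge sampling, and under node sampling of dense graphs. The errors in these results are polynomial in the sampled degree, so they do not yield exponential rates for the labels. Chen et al. (2022) and Christoph et al. (2026) study the preservation of expansion, which is related but does not concern misclassification.

This paper shows that the blockmodel rate holds without the blockmodel. The only randomness is the sampling of nodes, which the analyst controls. We assume that the communities are stable for a pairwise criterion on the whole network, and that the sampled degree exceeds a constant.

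1. The maximizer of the criterion on a subnetwork has error at most $e^{-I}$, up to a small loss in the exponent, where $I$ is an explicit functional of the network. Any other algorithm pays in addition a multiple of its optimization gap (Theorem 1).
2. If the network has no small dense groups, the error of the maximizer is bracketed by error probabilities of an oracle that knows all other labels (Theorem 2). In general the oracle can be exponentially better.
3. Stitching costs only a constant factor when no community, overlap or piece is too small (Theorem 3).
4. For balanced sparse networks with a given maximum degree and margin, the exponent is at least that of the two-community SBM. In the regime stated in the abstract it is minimax optimal (Theorem 4).

The main difficulty has no counterpart in sparse blockmodels. Nodes with common neighbors are affected by the same sampling accident, so a tightly knit group can be misclassified although none of its members would be misclassified alone. We show that such a collective failure is essentially no more likely than the failure of a single node with the group's average margin.

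The rest of the paper is organized as follows. Section 2 sets up the problem and Section 3 gives the general results. Section 4 applies them to modularity and establishes optimality. Section 5 is a discussion. All proofs are in the Supplementary Material that follows it.

## 2. Methodology

We begin with notation. The node set is $V=\{1,\dots,n\}$, and the number of communities $K\ge2$ is fixed and known. The communities are given by a labeling $c\in\{1,\dots,K\}^V$ that uses all $K$ labels. The smallest community contains a proportion $\pi_{min}$ of the nodes. For $S\subset V$ and a labeling $z$, the number of mismatches is
$$\mathcal M_S(z)=\min_\sigma\#\{i\in S:\sigma(z_i)\ne c_i\},$$
where $\sigma$ runs over permutations of the labels. Changing one label changes $\mathcal M_S$ by at most one.

The network enters through a symmetric matrix $J$ with zero diagonal. We write $W_{ij}=|J_{ij}|$ and $W(X,Y)=\sum_{i\in X,j\in Y}W_{ij}$, and we suppose that
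$$W_{ij}\le1,\qquad \sum_jW_{ij}\le d\quad\text{for every }i.$$
The criterion on the subnetwork spanned by $S$ is
$$H_S(z)=\sum_{i<j,\ i,j\in S}J_{ij}\mathbf 1\{z_i=z_j\}.$$
If $A$ is an adjacency matrix with degrees $d_i$, then $J_{ij}=A_{ij}-d_id_j/\sum_kd_k$ gives modularity (Newman and Girvan, 2004). Subtracting a constant from $A_{ij}$ gives the planted partition likelihood, and a signed adjacency matrix gives correlation clustering. The same entries of $J$ are used on every subnetwork.

We call $c$ **$\gamma$-stable** if
$$H_V(c)-H_V(z)\ge\gamma d\,\mathcal M_V(z)\quad\text{for all }z.\tag{2.1}$$
Necessarily $\gamma\le1$. This deterministic condition is close to the distinctness condition of Bilu et al. (2013) for maximum cuts. It allows cliques, many triangles and shared neighborhoods.

A **$p$-sample** $S$ contains each node independently with probability $p$. We call $D=pd$ the sampled degree. For a labeling $\hat z$ of $S$, produced by any algorithm, the error rate and the optimization gap are
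$$\rho=\frac{\mathbf E\,\mathcal M_S(\hat z)}{pn},\qquad g=\max_zH_S(z)-H_S(\hat z).$$

Next we define the exponent. A **path** of length $r$ is a sequence of labelings $c=z^0,z^1,\dots,z^r$ with $\mathcal M_V(z^r)=r$, in which step $\tau$ moves one new node $i_\tau$ from $c_{i_\tau}$ to another label $k_\tau$. Every initial segment of a path is a path. The loss on the pair $\{i_\tau,j\}$ at step $\tau$ is
$$\Delta_{\tau j}=J_{i_\tau j}\big(\mathbf 1\{z_j^{\tau-1}=c_{i_\tau}\}-\mathbf 1\{z_j^{\tau-1}=k_\tau\}\big).$$
Given $\theta_0>0$ and $\omega\ge1$, the **Chernoff margin** of the network is
$$I=\max_{0\le\theta\le\theta_0}\ \min_{\text{paths},\ 1\le r\le\omega d}\ \frac pr\sum_{\tau=1}^r\sum_j\big(1-e^{-\theta\Delta_{\tau j}}\big).\tag{2.2}$$
For $r=1$ the expression is the usual Chernoff exponent for classifying one node from its sampled neighbors. Longer paths account for groups. Note that $0\le I\le\theta_0D$.

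Algorithm 1 is `SimpleSONNET` of Chakrabarty et al. (2025), except that nodes are assigned independently instead of in groups of fixed size. Each of its subnetworks is a $p$-sample with $p=n_0/n+(1-n_0/n)/s$.

> **Algorithm 1** `SimpleSONNET` with independent assignment
>
> **Input** A network, $K$, the number of subnetworks $s$, the expected overlap size $n_0$, and a community detection algorithm $\mathcal A$.
>
> 1. Put each node independently in $S_0$ with probability $n_0/n$, and otherwise in one of $S_1',\dots,S_s'$ chosen uniformly.
> 2. Run $\mathcal A$ on each $S_q=S_0\cup S_q'$, without telling it which nodes belong to $S_0$.
> 3. For $q\ge2$, permute the labels of subnetwork $q$ to minimize its disagreement with subnetwork 1 on $S_0$.
> 4. Return the labeling $\hat c$ given by subnetwork 1 on $S_0$ and by subnetwork $q$ on $S_q'$.

## 3. Theoretical Results

### 3.1 General Error Bound for a Subnetwork

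**Theorem 1.** *Fix $K\ge2$ and $\gamma,\theta_0,\epsilon>0$. There exist $\omega=\omega(\gamma,\theta_0)$, and $C,D_0$ depending only on $K,\gamma,\theta_0,\epsilon$, with the following property. If $c$ is $\gamma$-stable and $D\ge D_0$, then every labeling $\hat z$ of a $p$-sample satisfies*
$$\rho\le\exp(-I+\epsilon D)+C\,\frac{\mathbf E\,g}{pnD}.\tag{3.1}$$

The second term vanishes for a maximizer of $H_S$, however ties are broken. The constants do not depend on $n$, so the sampled degree need not be of order $\log n$. The next result makes the exponent explicit.

**Corollary 1.** *Let $a>b>0$, $a+b=d$ and $\theta_0=\frac12\log(a/b)$. Suppose that*
$$H_V(c)-H_V(z)\ge(a-b)\,\mathcal M_V(z)\quad\text{whenever }\mathcal M_V(z)\le\omega d.\tag{3.2}$$
*Then $I\ge p(\sqrt a-\sqrt b)^2$. In particular, for fixed $K$ and $\gamma<1$, any maximizer of $H_S$ satisfies*
$$\rho\le\exp\big\{-\big(1-\sqrt{1-\gamma^2}-o(1)\big)D\big\}$$
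*as $D\to\infty$, uniformly over all $\gamma$-stable networks.*

Observed networks usually contain some ambiguous nodes, and these are allowed. Suppose the assumptions hold after a set $U$ of nodes is deleted. On $S\setminus U$ the labeling $\hat z$ has gap at most $g+W(S\cap U,S)$, and $\mathbf E\,W(S\cap U,S)\le p|U|D$. Hence (3.1) holds with the extra term $(C+1)|U|/n$, where $I$ is computed on $V\setminus U$.

### 3.2 Comparison with an Oracle

An oracle that knows the labels of all other nodes classifies node $i$ correctly when
$$\mu_i=\min_{k\ne c_i}\sum_{j\in S}J_{ij}\big(\mathbf 1\{c_j=c_i\}-\mathbf 1\{c_j=k\}\big)$$
is positive. Put $\rho^{or}(y)=n^{-1}\sum_i\mathbf P(\mu_i\le yD)$.

**Theorem 2.** *Fix $K\ge2$, $\gamma,\delta>0$ and $B\ge1$. There exist $\kappa,C,D_0>0$, depending only on these, with the following property. Suppose $c$ is $\gamma$-stable, $D\ge D_0$, and*
$$W(Q,Q)\le\kappa d^2\quad\text{whenever }|Q|\le d.\tag{3.3}$$
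*Then any maximizer of $H_S$ satisfies*
$$C^{-1}\rho^{or}(-\delta)-Ce^{-BD}\le\rho\le3\rho^{or}(\delta)+Ce^{-BD}.$$

Condition (3.3) excludes dense groups whose size is comparable to the degree. Under it, the error on the given network is governed by sums of independent variables, one node at a time. The following example shows that the condition cannot be dropped.

**Example 1.** Let $c_i\in\{\pm1\}$ and $J_{ij}=c_ic_jG_{ij}$. The nodes form a core of size $4N$ and a group of size $N$, with $G_{ij}=1$ inside each. Every group member has $G_{ij}=1$ with the same $2b$ core nodes and $G_{ij}=-1$ with the same $b$ other core nodes, where $b=N/100$. All other entries are zero.

Switching a set $T$ loses $\sum_{i\in T,j\notin T}G_{ij}$. After passing to the complement if necessary, $T$ has $k\le2N$ core nodes. The loss is then at least $k(4N-k)+b(|T|-k)-Nk\ge b|T|$. Thus $c$ is $(1/500)$-stable with $d=5N$.

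Every row of $G$ has at least $N$ positive entries and at most a third as many negative ones. By the Chernoff bound, $\rho^{or}(\delta)\le e^{-pN/6}$ for small $\delta$. Now let $p\le1/2$ and let $pN$ be large. With probability at least $\frac12e^{-pN/25}$, the sample misses the $2b$ positive contacts but meets the group and its negative contacts. Switching the group then increases $H_S$, so every maximizer makes an error. Hence $\rho\ge e^{-pN/25}/(10pN)$, which is exponentially larger than the oracle error.

### 3.3 Error Bound for `SimpleSONNET`

**Theorem 3.** *Let $\rho$ be the error rate of $\mathcal A$ on a $p$-sample. The output of Algorithm 1 satisfies*
$$\frac{\mathbf E\,\mathcal M_V(\hat c)}n\le\Big(1+\frac8{\pi_{min}}\Big)\rho+2Ke^{-\pi_{min}n_0/8}+2e^{-n/(3s)}.$$

This is a version in expectation of the stitching argument of Chakrabarty et al. (2025). Theorems 1 and 2 supply the subnetwork accuracy that their Condition (3.3) assumes. When $\pi_{min}$ is bounded below, the exponent $I$ is retained as soon as $n_0\ge8I/\pi_{min}$ and $n/s\ge3I$.

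## 4. Application

We now consider simple networks and $J_{ij}=A_{ij}-P_{ij}$ for $i\ne j$, where $P$ is a symmetric null model. Fix $K$, $\gamma$, $C_0\ge1$ and the ratio $a/b>1$. Let $n\to\infty$ with $a=o(n)$ and $pa\to\infty$. Put $d=(1+C_0)(a+b)$ and $\theta_0=\frac12\log(a/b)$, and take $\omega$ from Theorem 1. A sequence of networks is **admissible** if the following conditions hold.

1. Every degree is at most $a+b$.
2. We have $0\le P_{ij}\le C_0(a+b)/n$, and the sums $\sum_{j:c_j=k}P_{ij}$ differ across $k$ by $o(a)$, uniformly in $i$.
3. The labeling $c$ is $\gamma$-stable and satisfies (3.2).

For modularity, Condition 2 holds if the average degree is at least $(a+b)/C_0$ and the communities have asymptotically equal total degree. To interpret (3.2), note that a node with $a$ neighbors in its own community and $b$ in another has margin about $a-b$. The condition asks for the same margin per node from small groups.

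**Theorem 4.** *(a) On every admissible sequence of networks, any maximizer of $H_S$ satisfies*
$$\rho\le\exp\{-(1-o(1))\,p(\sqrt a-\sqrt b)^2\}.$$
*(b) Let $K=2$, $\gamma\le(a-b)/(2d)$, $p\to0$ and $a/\log n\to\infty$. For every estimator that uses only $P$ and the sampled subnetwork, there is an admissible sequence on which*
$$\rho\ge\exp\{-(1+o(1))\,p(\sqrt a-\sqrt b)^2\}.$$

The networks in (b) are typical draws from an SBM. In this regime the blockmodel is therefore least favorable among all admissible networks. The subnetwork size that is necessary and sufficient for a worst-case error $\rho\to0$ is
$$(1+o(1))\,\frac{n\log(1/\rho)}{(\sqrt a-\sqrt b)^2}.$$

Theorems 3 and 4(a) also give exact recovery on admissible networks. Suppose $\pi_{min}$ is bounded below, $n_0$ and $n/s$ are at least large multiples of $\log n$, and $p(\sqrt a-\sqrt b)^2\ge(1+\epsilon)\log n$. Then Algorithm 1 with exact maximization labels all $n$ nodes correctly with probability tending to one.

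## 5. Discussion

On a stable network, the randomness of node sampling is enough to produce the error exponent usually derived from independent edges. This gives subsampling based community detection a justification that does not depend on the fit of a blockmodel.

The results have limits. The constant $\gamma$ is fixed, which forces the degrees outside the exceptional set to be comparable, and we have not tried to make $D_0$ small. The sharp exponent is proved for maximizers of the criterion, and we do not claim that these can be found in polynomial time. Other algorithms, including spectral clustering, are covered only through their gap. The lower bound concerns a single induced subnetwork, so methods that read more of the network, such as `SONNET` with repetitions, may do better. Finding their exponent, and allowing heavy tailed degrees, are natural next steps.

## Supplementary Material

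Several tools below come from earlier work. Ordering the nodes by weight in Lemma S1 is the construction behind the Lovász extension (Lovász, 1983). The bound on the weight between components in Lemma S3 is in the spirit of Karger et al. (1995). Describing a set by a small random subset goes back to Sapozhenko (1987) and Goldreich et al. (1998). Linearizing around such a description is the idea of nonlinear large deviations (Chatterjee and Dembo, 2016), and passing to a conditional mean follows Csiszár (1984).

In Sections S1 to S4, $c$ is $\gamma$-stable, and $B\ge1$ and $0<\delta<\gamma/80$ are fixed. We set
$$L=2(B+2),\qquad C_1=8e^L,\qquad C_2=4(K+1)C_1,$$
$$\eta=\frac{\gamma}{80(C_1+3)},\qquad \eta_0=\frac{\eta\gamma}{160},\qquad t_0=\frac{4B}{\eta_0},\qquad\omega=4t_0+2B.$$
We take $D$ large in terms of the fixed constants. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $D\to\infty$ and are uniform in everything else. Let $\Phi(y)=e^y-1-y$, so that $\Phi(y)\le2(\cosh y-1)$.

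### S1. Reweighted Networks

For node weights $m\in[0,1]^V$, write $m(Q)=\sum_{i\in Q}m_i$ and
$$\operatorname{Ent}(m)=\sum_j\Big(m_j\log\frac{m_j}p-m_j+p\Big).$$
This is the smallest number for which
$$\sum_j\alpha_jm_j\le\operatorname{Ent}(m)+p\sum_j(e^{\alpha_j}-1)\quad\text{for all }\alpha\in\mathbb R^V.\tag{S1}$$
The choices $\alpha=\mathbf 1_Q$, $\alpha=-\mathbf 1_Q$ and $\alpha_j=W_{ij}$ give
$$m(Q)\le\operatorname{Ent}(m)+2p|Q|,\quad p|Q|\le2\{m(Q)+\operatorname{Ent}(m)\},\quad (Wm)_i\le\operatorname{Ent}(m)+2D.\tag{S2}$$
For $y_j\ge0$, take $\alpha_j=\eta y_j\operatorname{sign}(m_j-p)$ and use $\Phi(\pm\eta y)\le\eta^2\Phi(y)$. This gives
$$\sum_jy_j|m_j-p|\le\operatorname{Ent}(m)/\eta+\eta p\sum_j\Phi(y_j).\tag{S3}$$

The weighted loss and the weighted mismatch of a labeling are
$$\ell_m(z)=\sum_{i<j}J_{ij}m_im_j\big(\mathbf 1\{c_i=c_j\}-\mathbf 1\{z_i=z_j\}\big),\qquad N_m(z)=\min_\sigma m(\{i:\sigma(z_i)\ne c_i\}).$$
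The first lemma is the source of the sharp constant.

**Lemma S1.** *Let $\theta$ attain the maximum in (2.2). If $\operatorname{Ent}(m)\le I$ and $\mathcal M_V(z)\le\omega d$, then*
$$\theta\,\ell_m(z)\ge\{I-\operatorname{Ent}(m)\}\,N_m(z).$$

*Proof.* Permute the labels of $z$ so that it differs from $c$ at exactly $r=\mathcal M_V(z)$ nodes. Switch these nodes in an order with $m_{i_1}\ge\dots\ge m_{i_r}$. This is a path, and by telescoping
$$\ell_m(z)=\sum_\tau m_{i_\tau}\sum_j\Delta_{\tau j}m_j.$$
Let $I_\tau=p\sum_j(1-e^{-\theta\Delta_{\tau j}})$. By (S1) with $\alpha_j=-\theta\Delta_{\tau j}$, we have $\theta\sum_j\Delta_{\tau j}m_j\ge I_\tau-\operatorname{Ent}(m)$.

All partial sums of $I_\tau-I$ are nonnegative by (2.2). The weights $m_{i_\tau}$ are nonnegative and nonincreasing, so summation by parts gives $\sum_\tau m_{i_\tau}(I_\tau-I)\ge0$. The lemma follows because $\sum_\tau m_{i_\tau}\ge N_m(z)$. ∎

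A **fractional labeling** is a pair $(x,m)$, with numbers $x_{ik}\ge0$ for $k\ne c_i$ such that $x_i:=\sum_kx_{ik}\le m_i$. Its **rounding** $z$ gives node $i$ the label $k\ne c_i$ with probability $x_{ik}/m_i$, and the label $c_i$ otherwise, independently over $i$. Here $0/0=0$. Put
$$\ell(x,m)=\mathbf E\,\ell_m(z),\qquad h_\sigma(x,m)=\mathbf E\,m(\{i:\sigma(z_i)\ne c_i\}).$$
Each $h_\sigma$ is linear in $(x,m)$. Let $v_i^k=x_{ik}$ for $k\ne c_i$ and $v_i^{c_i}=-x_i$, and define the fields
$$F_j^k(x)=\frac1D\sum_iJ_{ij}v_i^k\quad(1\le k\le K),\qquad F_j^0(x)=\frac1D\sum_iW_{ij}x_i.$$
Expanding the loss gives
$$\frac{\ell(x,m)}D=-\sum_jm_jF_j^{c_j}(x)-\frac12\sum_j\sum_{k=1}^Kv_j^kF_j^k(x).\tag{S4}$$

For $t>\delta D/4$, call $(x,m)$ a **fractional defect of size $t$** if
$$\ell(x,m)\le2\delta Dt,\qquad\sum_jx_jF_j^0(x)\ge\frac{\delta t}5,\qquad\sum_ix_i\le t,$$
$$\min_\sigma h_\sigma(x,m)\ge\frac t2,\qquad p\sum_j\big(e^{F_j^0(x)}-1\big)\le C_1t.$$
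Let $\Theta_t$ be the infimum of $\operatorname{Ent}(m)$ over these pairs, with $\inf\emptyset=\infty$.

**Lemma S2.** *(a) $\Theta_t\ge\eta_0t$.*

*(b) If $B=\theta_0+1$, $\delta\le\epsilon/(20\theta_0)$ and $t\le t_0D$, then $\Theta_t\ge I-\epsilon D/2$.*

*(c) If (3.3) holds with $\kappa$ small enough in terms of $\gamma,B,\delta$, and $t\le t_0D$, then $\Theta_t\ge2BD$.*

*Proof.* Let $z$ be the rounding of a fractional defect of size $t$, and let $T=\{i:z_i\ne c_i\}$. Each variable $m(\{i:\sigma(z_i)\ne c_i\})$ is a sum of independent terms in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, the event
$$\mathcal G=\{N_m(z)\ge t/4,\ m(T)\le2t\}$$
has probability at least $1-(8K!+1)/t=1-o(1)$.

(a) Suppose $\operatorname{Ent}(m)\le\eta_0t$, and note that $\eta_0\le1/10$. By (S2), $p\mathcal M_V(z)\ge\{N_m(z)-\operatorname{Ent}(m)\}/2$. Since $\mathbf EN_m(z)\ge t/5$, stability gives
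$$p^2\,\mathbf E\{H_V(c)-H_V(z)\}\ge\gamma Dt/20.$$
From $|m_im_j-p^2|\le m_i|m_j-p|+p|m_i-p|$ we get
$$\big|\ell_m(z)-p^2\{H_V(c)-H_V(z)\}\big|\le\sum_{i\in T}\sum_jm_iW_{ij}|m_j-p|+D\sum_{i\in T}|m_i-p|.$$
The first term has expectation $D\sum_jF^0_j(x)|m_j-p|$, which is at most $Dt(\eta_0/\eta+\eta C_1)$ by (S3). By (S2), $p\,\mathbf E|T|\le3t$. So (S3) bounds the expectation of the second term by $Dt(\eta_0/\eta+3\eta)$. The two bounds add up to $\gamma Dt/40$. Hence $\ell(x,m)\ge\gamma Dt/40>2\delta Dt$, a contradiction.

(b) Suppose $\operatorname{Ent}(m)\le I-\epsilon D/2$. Then $\theta>0$ and $\operatorname{Ent}(m)\le BD$. On $\mathcal G$, (S2) gives $p|T|\le4t+2BD\le\omega D$, so $\mathcal M_V(z)\le\omega d$. Lemma S1 then yields $\ell_m(z)\ge\epsilon Dt/(8\theta_0)$ on $\mathcal G$.

By (S2), we always have $\ell_m(z)\ge-(B+2)D\,m(T)$. Also $\mathbf E[m(T)\mathbf 1_{\mathcal G^c}]=o(t)$ by the Cauchy–Schwarz inequality. Hence $\ell(x,m)\ge\{\epsilon/(8\theta_0)-o(1)\}Dt>2\delta Dt$, a contradiction.

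(c) Suppose $\operatorname{Ent}(m)\le2BD$. Fix $A_0\ge\max\{1+80B/\delta,\ \log(4t_0)\}$ and let $Q_0=\{j:m_j>e^{A_0}p\}$. By (S1) with $\alpha=A_0\mathbf 1_{Q_0}$, we have $(A_0-1)m(Q_0)\le2BD$. Thus the pairs meeting $Q_0$ contribute at most $2m(Q_0)t\le\delta Dt/20$ to $\sum_{i,j}W_{ij}x_ix_j$.

The vector $y_i=x_i\mathbf 1\{i\notin Q_0\}/(e^{A_0}p)$ lies in the polytope $\{y\in[0,1]^V:\sum_iy_i\le\lfloor d/2\rfloor\}$. The vertices of this polytope are indicators of sets of size at most $d/2$. A bilinear form attains its maximum at a pair of vertices, so (3.3), applied to the union of two such sets, gives $y^\top Wy\le\kappa d^2$. If $\kappa\le\delta^2e^{-2A_0}/40$, then
$$D\sum_jx_jF^0_j(x)\le\delta Dt/20+\delta^2D^2/40<\delta Dt/5,$$
because $t>\delta D/4$. This is again a contradiction. ∎

### S2. Decomposing the Set of Errors

Let $\xi_j=\mathbf 1\{j\in S\}$ and $u_j=W(\{j\},S)/D$. The variable $u_j$ is independent of $\xi_j$, and $\mathbf Ee^{Du_j}\le e^{2D}$. For $D\ge2$ it follows that
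$$\mathbf E\big[e^{u_j}\mathbf 1\{u_j>L\}\big]\le e^{2D-(D-1)L}\le e^{-BD}.\tag{S5}$$
The set $O=\{j\in S:u_j>L\}$ therefore satisfies
$$\mathbf E|O|\le pne^{-BD},\qquad\mathbf E\,W(O,S)\le pnDe^{-BD}.\tag{S6}$$

A **labeled set** is a set $X$ with a label $k_i\ne c_i$ for each $i\in X$. It has an indicator array $x$, and it defines a labeling $z^X$ that equals $c$ outside $X$. For $X\subset S$, write $\ell(X)=\ell(x,\xi)=H_S(c)-H_S(z^X)$. By (S4), disjoint labeled sets satisfy
$$|\ell(X\cup Y)-\ell(X)-\ell(Y)|\le2W(X,Y).\tag{S7}$$

Permute $\hat z$ so that its set of errors $T^*$ has size $\mathcal M_S(\hat z)$. Label $T^*$ by $\hat z$, and let $T=T^*\setminus O$.

We partition $T$ using extra randomness, independent of $(S,\hat z)$. Each node is an **anchor** independently with probability $\beta=D^{-1/2}$. Let $\Gamma_1,\Gamma_2$ be independent random graphs on $V$, each containing the pair $ij$ independently with probability $W_{ij}$. Put $\Gamma=\Gamma_1\cup\Gamma_2$. Let $T'$ consist of the anchors in $T$ and their $\Gamma_1$-neighbors in $T$. A **component** is a connected component of $\Gamma$ restricted to $T'$.

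A component $X$ of size $t$ is a **defect** if it has at most $8\beta t$ anchors and
$$\ell(X)\le\delta Dt,\qquad W(X,X)>\delta Dt/4,\qquad p\sum_j\big(e^{F_j^0(x)}-1\big)\le C_1t.\tag{S8}$$
The middle condition forces $t>\delta D/4$. As a subset of $T$, a defect also satisfies
$$\mathcal M_S(z^X)=t,\qquad u_j\le L\ \text{ for }j\in X.\tag{S9}$$
Let $Z_t$ be the number of defects of size $t$.

**Lemma S3.** *We have*
$$\mathbf E\,\mathcal M_S(\hat z)\le3pn\,\rho^{or}(\delta)+\frac{3\,\mathbf Eg}{\delta D}+3\sum_{t>\delta D/4}t\,\mathbf EZ_t+O(pne^{-BD}).$$

*Proof.* Partition $T$ into the components and the singletons of $T\setminus T'$. Let $\chi$ be the total $W$-weight of unordered pairs that lie in different parts. We first bound its mean given $(S,\hat z)$.

A node $i\in T$ lies outside $T'$ with probability at most $e^{-\beta W(\{i\},T)}$. Since $ye^{-\beta y}\le1/\beta$, the pairs containing such a node contribute at most $\sqrt D|T|$. Next, $T'$ is independent of $\Gamma_2$. Given $T'$, a pair $ij$ in $T'$ contributes at most $W_{ij}$ times the probability that $i$ and $j$ are disconnected in $\Gamma_2[T']-ij$. This product is the probability that $ij$ is a bridge of $\Gamma_2[T']$, and there are at most $|T|$ bridges. Hence $\mathbf E\chi\le2\sqrt D\,\mathbf E|T|$.

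Now break every component with $W(X,X)\le\delta D|X|/4$ into singletons. This adds at most $\delta D|T|/8$ to the weight between parts. Call a part $X$ of the new partition **costly** if $\ell(X)>\delta D|X|$, and let $T_+$ be the union of the costly parts. Correcting the labels on $T_+$ raises $H_S$ by at most $g$. By (S7),
$$g\ge\ell(T^*)-\ell(T^*\setminus T_+)\ge\delta D|T_+|-2\chi-\delta D|T|/4-2W(O,S).$$
With (S6), this gives for large $D$
$$\mathbf E|T_+|\le\tfrac38\mathbf E|T|+\mathbf Eg/(\delta D)+O(pne^{-BD}).$$

The components with more than $8\beta|X|$ anchors have expected total size at most $\mathbf E|T|/8$. For the last condition in (S8), use that $e^y-1$ is superadditive on $[0,\infty)$ and at most $e^Ly$ on $[0,L]$. The sum of the left side of that condition over all components is then at most
$$p\sum_j\big(e^{W(\{j\},T)/D}-1\big)\le e^L|T|+p\sum_je^{u_j}\mathbf 1\{u_j>L\}.$$
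By (S5), the components that violate the condition have expected total size at most $\mathbf E|T|/8+pne^{-BD}$.

Every remaining part is either a defect or a singleton $\{i\}\subset S$ with $\mu_i\le\delta D$. The expected number of such singletons is at most $pn\rho^{or}(\delta)$. Add the bounds, move $\frac58\mathbf E|T|$ to the left side, and use $|T^*|\le|T|+|O|$. ∎

### S3. Counting Defects

**Lemma S4.** *For $t>\delta D/4$,*
$$\mathbf EZ_t\le pn\exp\big[-\min\{\Theta_t,\,8Bt/\delta\}+o(t)\big].$$

*Proof.* There are $y^{y-2}$ trees on $y$ labeled vertices, and the edge probabilities of $\Gamma$ have row sums at most $2d$. So the expected number of $\Gamma$-connected subsets of $S$ of size $y$ is at most
$$\frac{y^{y-2}}{y!}\,n(2d)^{y-1}p^y\le pn(2eD)^y.\tag{S10}$$

*Step 1: a small subset describes the fields.* Put $\lambda=D^{1/4}$, so that $\lambda^2=\beta D$. Let $X$ be a defect of size $t$. For a labeled subset $R\subset X$ with array $x^R$, put
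$$f=F(x^R)/\beta,\qquad\zeta=f-F(x).$$
We claim that $R$ can be chosen with $|R|\le4\beta t$ and
$$p\sum_j\sum_{k=0}^K\{\cosh(\lambda\zeta_j^k)-1\}\le C_2t,\qquad\sum_{j\in X}\sum_{k=0}^K|\zeta_j^k|\le C_2t/\lambda.\tag{S11}$$

To see this, put each node of $X$ in $R$ independently with probability $\beta$. Then $\lambda\zeta_j^k$ is a sum of independent centered terms bounded by 1, and its variance is at most $F_j^0(x)$. Hence $\mathbf E\cosh(\lambda\zeta_j^k)\le e^{F_j^0(x)}$. For $j\in X$ we also have $\mathbf E|\zeta_j^k|\le\sqrt L/\lambda$, by (S9). By (S8) and Markov's inequality, each of the three requirements fails with probability at most $1/4$. This proves the claim, and we fix such an $R$ for each defect.

Assign each node of $X$ to an anchor of $X$ that it equals or is adjacent to. The resulting stars can be joined by fewer than $8\beta t$ edges of $\Gamma$. The anchors, the endpoints of these edges and $R$ together form a $\Gamma$-connected set $Y$ with
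$$R\subset Y\subset X,\qquad1\le|Y|\le28\beta t.$$

*Step 2: the remainder is negligible.* Consider the condition
$$\Big|\sum_{j\notin X}(\xi_j-p)\zeta_j^{c_j}\Big|\le t/\sqrt\lambda.\tag{S12}$$
For fixed labeled sets $R\subset X$ satisfying (S11), the array $\zeta$ is deterministic. The sum in (S12) is then independent of $\Gamma$ and of the event $X\subset S$. Since $\mathbf Ee^{\alpha(\xi_j-p)}\le e^{p\Phi(\alpha)}$, condition (S12) fails with probability at most $2\exp(2C_2t-\sqrt\lambda\,t)$.

Each $X$ admits at most $(2K)^t$ choices of labels and of $R$. By (S10), the expected number of defects of size $t$ that violate (S12) is at most $pn\,e^{-\sqrt\lambda\,t/2}$. This is within the claimed bound.

*Step 3: linearization.* Fix $t$, a set $Y$ with $1\le|Y|\le28\beta t$, and a labeled subset $R\subset Y$. These determine $f$. Let $\mathcal E$ be the event that some labeled set $X$ of size $t$, with $Y\subset X\subset S$ and with labels extending those of $R$, satisfies (S8), (S9), (S11) and (S12). This event depends on $S$ only. We will show that
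$$\Lambda:=-\log\mathbf P(\mathcal E\mid Y\subset S)\ge\min\{\Theta_t,\,8Bt/\delta\}.\tag{S13}$$
We may assume that $\Lambda\le8Bt/\delta$.

Define an affine function of $(x,m)$ by
$$\frac{\ell_f(x,m)}D=-\sum_j(m_j-p)f_j^{c_j}-p\sum_jF_j^{c_j}(x)-\frac12\sum_j\sum_{k=1}^Kv_j^kf_j^k.$$
For any fractional labeling, with $\zeta=f-F(x)$, equation (S4) gives
$$\frac{\ell(x,m)-\ell_f(x,m)}D=\sum_j(m_j-p)\zeta_j^{c_j}+\frac12\sum_j\sum_{k=1}^Kv_j^k\zeta_j^k.\tag{S14}$$
On $\mathcal E$, select one such $X$ as a function of $S$. By (S8), (S11), (S12) and (S14), its array satisfies
$$\ell_f(x,\xi)\le(\delta+o(1))Dt,\qquad\sum_jx_jf_j^0\ge(\delta/4-o(1))t.\tag{S15}$$

*Step 4: the conditional mean gives a fractional defect.* Let $(\bar x,\bar m)=\mathbf E[(x,\xi)\mid\mathcal E]$ and $\bar\zeta=f-F(\bar x)$. Linear and convex constraints pass to the mean. Thus $(\bar x,\bar m)$ satisfies (S15), the last condition in (S8) and the first condition in (S11). It also satisfies
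$$\sum_i\bar x_i=t,\qquad\min_\sigma h_\sigma(\bar x,\bar m)\ge t,\qquad\sum_{j\in Y}\sum_k|\bar\zeta_j^k|\le\frac{C_2t}\lambda,\qquad(W\bar m)_j\le LD\ \ (j\in Y).$$

Let $(x',m')$ agree with $(\bar x,\bar m)$ outside $Y$, with $x'=0$ and $m'=p$ on $Y$. For any $\alpha$, Jensen's inequality gives
$$\sum_{j\notin Y}\alpha_j\bar m_j\le\log\mathbf E\Big[\exp\Big(\sum_{j\notin Y}\alpha_j\xi_j\Big)\,\Big|\,\mathcal E\Big]\le\Lambda+p\sum_{j\notin Y}(e^{\alpha_j}-1).$$
Hence $\operatorname{Ent}(m')\le\Lambda$.

Fix $k$ and apply (S1) to $m'$ with $\alpha_j=\lambda|\bar\zeta_j^k|\operatorname{sign}(m_j'-p)$. Adding the terms with $j\in Y$, we obtain
$$\sum_j|\bar m_j-p|\,|\bar\zeta_j^k|\le(\Lambda+3C_2t)/\lambda=o(t).$$
We also have $\sum_j\bar x_j|\bar\zeta_j^k|=o(t)$. Indeed, the terms with $\lambda|\bar\zeta_j^k|\le1$ contribute at most $t/\lambda$. For the other terms, use $\bar x_j\le p+|\bar m_j-p|$, the last display, and (S11) together with $y\le2(\cosh y-1)$ for $y\ge1$. Now (S14) and (S15) give
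$$\ell(\bar x,\bar m)\le(\delta+o(1))Dt,\qquad\sum_j\bar x_jF_j^0(\bar x)\ge(\delta/4-o(1))t.$$

A pair $ij$ contributes at most $W_{ij}m_im_j$ in absolute value to $\ell(x,m)$, and $m'\le\bar m$. Passing to $(x',m')$ therefore changes $\ell/D$ and $\sum_jx_jF_j^0(x)$ by at most $2L|Y|=o(t)$ each. It lowers each $h_\sigma$ by at most $|Y|=o(t)$, and it does not increase $\sum_ix_i$ or $F^0$. So $(x',m')$ is a fractional defect of size $t$. Thus $\Lambda\ge\operatorname{Ent}(m')\ge\Theta_t$, which proves (S13).

*Step 5: summation.* Distinct defects have disjoint nonempty sets $Y$. So the number of defects of size $t$ that satisfy (S12) is at most the number of pairs $(Y,R)$ for which $Y$ is $\Gamma$-connected and $\mathcal E$ occurs. Each $Y$ has $K^{|Y|}$ labeled subsets, and $\Gamma$ is independent of $S$. By (S10) and (S13), the expected number of these pairs is at most
$$pn\sum_{y\le28\beta t}(2eKD)^y\,e^{-\min\{\Theta_t,\,8Bt/\delta\}}.$$
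Since $\beta\log D\to0$, we have $\sum_{y\le28\beta t}(2eKD)^y\le e^{o(t)}$. ∎

### S4. Proofs of Theorems 1 and 2 and Corollary 1

By Lemmas S2(a) and S4, for large $D$,
$$\sum_{t>t_0D}t\,\mathbf EZ_t\le pn\sum_{t>t_0D}te^{-\eta_0t/2}\le pne^{-BD}.\tag{S16}$$

*Proof of Theorem 1.* Take $B=\theta_0+1$ and $\delta=\min\{\gamma/100,\ \epsilon/(20\theta_0)\}$. Then $\omega$ depends only on $\gamma$ and $\theta_0$. Since $8Bt/\delta>2BD>I$, Lemmas S2(b) and S4 give
$$\sum_{\delta D/4<t\le t_0D}t\,\mathbf EZ_t\le pn\exp\{-I+\epsilon D/2+o(D)\}.$$
Because $c$ uses all labels, every single switch is a path of length one. The Chernoff bound and (2.2) therefore give $\rho^{or}(\delta)\le K\exp(\theta_0\delta D-I)$. Substituting these bounds and (S16) into Lemma S3 proves (3.1), with $C=3/\delta$. ∎

*Proof of Corollary 1.* For $|y|\le1$, concavity on $[-1,0]$ and on $[0,1]$ gives
$$1-e^{-\theta y}\ge y\sinh\theta-|y|(\cosh\theta-1).\tag{S17}$$
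Along a path of length $r\le\omega d$ we have $\sum_{\tau,j}\Delta_{\tau j}\ge(a-b)r$ and $\sum_{\tau,j}|\Delta_{\tau j}|\le(a+b)r$. With $e^\theta=\sqrt{a/b}$,
$$I/p\ge(a-b)\sinh\theta-(a+b)(\cosh\theta-1)=(\sqrt a-\sqrt b)^2.$$
For the last assertion, take $a=(1+\gamma)d/2$ and $b=(1-\gamma)d/2$, and apply Theorem 1 with arbitrary $\epsilon$. ∎

*Proof of Theorem 2.* Since $\rho^{or}$ is nondecreasing, we may assume $\delta<\gamma/80$. By Lemmas S2(c) and S4, the terms with $t\le t_0D$ contribute at most $pne^{-2BD+o(D)}$ to the sum in Lemma S3. Together with (S16), this gives the upper bound.

For the lower bound, let $i\in S\setminus T^*$ have $\mu_i\le-\delta D$. Switching $i$ cannot improve the maximizer, so (S7) forces $W(\{i\},T^*)\ge\delta D/2$. Since $W(S,T^*)\le LD|T^*|+W(O,S)$,
$$\#\{i\in S:\mu_i\le-\delta D\}\le(1+2L/\delta)|T^*|+2W(O,S)/(\delta D).$$
Take expectations and use (S6). ∎

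### S5. Proof of Theorem 3

Let $E_q$ be the set of errors of subnetwork $q$ under its best permutation. Given $S_q$ and the output of $\mathcal A$, each node of $S_q$ belongs to $S_0$ with probability $n_0/(pn)$. Hence
$$\mathbf E|E_q\cap S_0|=\rho n_0,\qquad\mathbf E|E_q\cap S_q'|=\rho(n-n_0)/s.$$
So the errors inherited from the subnetworks have expected number $\rho n$.

Suppose that every community has more than $\pi_{min}n_0/2$ nodes in $S_0$, and that $|E_1\cap S_0|+|E_q\cap S_0|\le\pi_{min}n_0/2$. The matching induced by the two best permutations then has at most $\pi_{min}n_0/2$ disagreements. Any other matching moves at least two labels and has more. By the Chernoff and Markov inequalities, subnetwork $q$ is therefore matched wrongly with probability at most
$$Ke^{-\pi_{min}n_0/8}+4\rho/\pi_{min}.$$

A wrong matching affects $|S_q'|$ nodes. Size biasing and the Chernoff bound give
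$$\mathbf E\big[|S_q'|\,\mathbf 1\{|S'_q|>2n/s\}\big]\le(n/s)\,2^{1-2n/s}e^{n/s}\le2(n/s)e^{-n/(3s)}.$$
In all other cases at most $2n/s$ nodes are affected. Summing over $q$ proves the theorem. ∎

### S6. Proof of Theorem 4

(a) Fix a step of a path of length at most $\omega d$, and write $\Delta_{\tau j}=A_j'-P_j'$ according to $J=A-P$. Here $A_j'\in\{0,\pm1\}$ is nonzero for at most $a+b$ indices. Also $\max_j|P_j'|=o(1)$ and $\sum_j|P_j'|=O(a)$. Condition 2 gives $\sum_jP_j'=o(a)+O(d^2/n)=o(a)$. With $\theta=\theta_0$, a Taylor expansion and (S17) yield
$$\sum_j(1-e^{-\theta\Delta_{\tau j}})=\sum_j(1-e^{-\theta A_j'})+o(a)\ge\sinh\theta\sum_j\Delta_{\tau j}-(a+b)(\cosh\theta-1)-o(a).$$
Averaging over the path and using (3.2), we get $I\ge(1-o(1))p(\sqrt a-\sqrt b)^2$. Since $D$ is a constant multiple of $p(\sqrt a-\sqrt b)^2$, Theorem 1 with arbitrary $\epsilon$ proves (a).

(b) We use the standard reduction to testing one node, as in Zhang and Zhou (2016). Choose $\nu\to0$ so slowly that $\nu^2a/(D+\log n)\to\infty$ and $\nu n/a\to\infty$. Put $a'=a-\nu b$ and $b'=b-\nu a$, so that
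$$a'+b'=(1-\nu)(a+b),\qquad a'-b'=(1+\nu)(a-b).$$
Draw $c_i\in\{\pm1\}$ independently and uniformly. Join pairs independently, with probability $2a'/n$ within communities and $2b'/n$ between them. Let $P_{ij}=(a'+b')/n$.

*Admissibility.* For $i\ne j$, write $c_ic_jJ_{ij}=(a'-b')/n+G_{ij}$, and put $G_{ii}=0$. Given $c$, the entries of $G$ above the diagonal are independent, centered and bounded by 1. Their variances sum to at most $2a$ in each row. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbf P(\|G\|\ge y)\le2n\exp\{-y^2/(4a+2y/3)\}.$$
Combine this with the scalar Bernstein inequality. Outside an event of probability $e^{-D/o(1)}$, that is, at most $e^{-BD}$ eventually for every fixed $B$, the following hold: all degrees are at most $a+b$, $|\sum_ic_i|\le\nu n$, and both $\|G\|$ and $\max_i|\sum_jG_{ij}|$ are at most $\nu(a-b)/4$.

Switching a set $T$ then loses
$$\sum_{i\in T,j\notin T}c_ic_jJ_{ij}\ge(a-b)|T|\big\{(1+\nu)(1-|T|/n)-\nu/2\big\}.$$
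This is at least $(a-b)|T|/2$ for $|T|\le n/2$, and at least $(a-b)|T|$ for $|T|\le\omega d$ and large $n$. So Conditions 1 to 3 hold.

*Error of an estimator.* Given $\hat z$, define $\tilde c_i=\hat z_i\operatorname{sign}(\sum_{j\in S\setminus\{i\}}\hat z_jc_j)$, with $\operatorname{sign}(0)=1$. If $|\sum_{j\in S}\hat z_jc_j|\ge2$, then $\tilde c$ has exactly $\mathcal M_S(\hat z)$ errors. Otherwise $\mathcal M_S(\hat z)\ge(|S|-1)/2$. For $|S|\ge3$, the labeling $\tilde c$ thus has at most $3\mathcal M_S(\hat z)$ errors.

Each $\tilde c_i$ is a test of $c_i$ based on the subnetwork and the other labels. Condition on $S\ni i$ and on those labels. With probability tending to one, both communities have $(1+o(1))pn/2$ nodes in $S\setminus\{i\}$. The numbers of neighbors of $i$ in these two sets are sufficient for $c_i$. They are independent binomials with means $(1+o(1))pa$ and $(1+o(1))pb$, in an order determined by $c_i$.

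Let $k=\lfloor p\sqrt{ab}\rfloor$. Under either value of $c_i$, both numbers equal $k$ with probability
$$e^{-p(a+b)+o(D)}\frac{(p^2ab)^k}{(k!)^2}=\exp\{-p(\sqrt a-\sqrt b)^2+o(D)\}.$$
Any test errs with at least half the smaller of the two probabilities. Hence the average of $\rho$ over the random network is at least $\exp\{-p(\sqrt a-\sqrt b)^2-o(D)\}$. Since $\rho\le1$, the exceptional event above contributes a negligible part of this average. Some admissible network therefore attains the bound. ∎

## References

Abbe, E., Bandeira, A. S., and Hall, G. (2016), "Exact Recovery in the Stochastic Block Model," *IEEE Transactions on Information Theory*, 62, 471–487.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. (2003), "Random Sampling and Approximation of MAX-CSPs," *Journal of Computer and System Sciences*, 67, 212–243.

Barak, B., Hardt, M., Holenstein, T., and Steurer, D. (2011), "Subsampling Mathematical Relaxations and Average-case Complexity," in *Proc. of SODA*, arXiv:0911.5526.

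Bei, X. and Wu, W. (2026), "The Optimizer's Windfall: Bounding Hindsight Gain under Random Restrictions," arXiv:2611.03468.

Bender, I. and Krauthgamer, R. (2026), "Optimal Sample Complexity for Max-Cut," arXiv:2611.03205.

Bhaskara, A., Daruki, S., and Venkatasubramanian, S. (2018), "Sublinear Algorithms for MAXCUT and Correlation Clustering," arXiv:1802.06992.

Bilu, Y., Daniely, A., Linial, N., and Saks, M. (2013), "On the Practically Interesting Instances of MAXCUT," in *Proc. of STACS*.

Chakrabarty, S., Sengupta, S., and Chen, Y. (2025), "Subsampling Based Community Detection for Large Networks," *Statistica Sinica*, doi:10.5705/ss.202022.0108.

Chatterjee, S. and Dembo, A. (2016), "Nonlinear Large Deviations," *Advances in Mathematics*, 299, 396–450.

Chen, Y., Khanna, S., and Li, H. (2022), "On Weighted Graph Sparsification by Linear Sketching," arXiv:2209.07729.

Christoph, M., Hunter, Z., and Sudakov, B. (2026), "Thinning and Sprinkling: From Robust Sampling to Almost Hamiltonicity," arXiv:2609.30165.

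Csiszár, I. (1984), "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," *Annals of Probability*, 12, 768–793.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017), "Achieving Optimal Misclassification Proportion in Stochastic Block Models," *Journal of Machine Learning Research*, 18, 1980–2024.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2018), "Community Detection in Degree-Corrected Block Models," *Annals of Statistics*, 46, 2153–2185.

Goldreich, O., Goldwasser, S., and Ron, D. (1998), "Property Testing and Its Connection to Learning and Approximation," *Journal of the ACM*, 45, 653–750.

Holland, P. W., Laskey, K. B., and Leinhardt, S. (1983), "Stochastic Blockmodels: First Steps," *Social Networks*, 5, 109–137.

Karger, D. R., Klein, P. N., and Tarjan, R. E. (1995), "A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees," *Journal of the ACM*, 42, 321–328.

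Karrer, B. and Newman, M. E. J. (2011), "Stochastic Blockmodels and Community Structure in Networks," *Physical Review E*, 83, 016107.

Lovász, L. (1983), "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, pp. 235–257.

McDiarmid, C. and Skerman, F. (2021), "Modularity and Edge Sampling," arXiv:2112.13190.

Mukherjee, S. S., Sarkar, P., and Bickel, P. J. (2021), "Two Provably Consistent Divide-and-Conquer Clustering Algorithms for Large Networks," *Proceedings of the National Academy of Sciences*, 118, e2100482118.

Newman, M. E. J. and Girvan, M. (2004), "Finding and Evaluating Community Structure in Networks," *Physical Review E*, 69, 026113.

Sapozhenko, A. A. (1987), "On the Number of Connected Subsets with Given Cardinality of the Boundary in Bipartite Graphs," *Metody Diskretnogo Analiza*, 45, 42–70.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

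Zhang, A. Y. and Zhou, H. H. (2016), "Minimax Rates of Community Detection in Stochastic Block Models," *Annals of Statistics*, 44, 2252–2280.
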